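\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\N}{\mathcal{N}}

\begin{document}
\title{Spectral density of products of dilute random matrices:\\ the exponent at the origin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study near the origin the limiting spectral measure $\nu$ of $X_1\cdots X_M(X_1\cdots X_M)^T$. The factors are rectangular, all entries are independent, the mean number of non-zero entries per row is bounded, and the non-zero entries have an arbitrary common law. We prove that $\log\nu((0,\eps])/\log\eps$ has a limit $\beta\in[0,\infty]$, and we compute it from the \emph{minimal cuts}, which are distinguished solutions of $2M$ scalar equations. The only case left out is that of non-zero entries of constant modulus at a null set of critical parameters. For entries $\pm1$ and non-critical parameters, $k\ge2$ minimal cuts give $\nu((0,\eps])\sim C\eps^{1/k}$, while a single one gives decay faster than every power. In particular, for square factors with entries $\pm1$ and a common, large, fixed connectivity, the Fuss--Catalan exponent $1/(M+1)$ is replaced by $1/2$ for odd $M$ and by $\infty$ for even $M$. For Gaussian entries we obtain a formula valid at all parameters.
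\end{abstract}

\section{Introduction}

The small singular values of a product of random matrices remember the number of factors. For $M$ dense square factors, the limiting spectral measure of $X_1\cdots X_M(X_1\cdots X_M)^T$ is the Fuss--Catalan law \cite{PZ}, which gives mass of order $\eps^{1/(M+1)}$ to $(0,\eps]$. For rectangular factors, what matters is the number $k$ of times that the smallest of the $M+1$ dimensions occurs. There is a gap if $k=1$, and otherwise the exponent is $1/k$ \cite{Burda,AIK}. Similar fractions, counting the steps of a block triangular decomposition, appear for dense matrices with a variance profile \cite{KR,Kol}.

Dupic and P\'erez Castillo \cite{DP} proposed to extend the theory of products to dilute factors. They derived the cavity equations, solved them in the dense limit, and made observations on the weight of the Dirac delta at the origin and on the absence of a gap. At finite connectivity the unknowns of these equations are probability distributions, and the polynomial equation of the dense case is lost. The rigorous results about the origin that we know of concern a single matrix. The weight of the delta is given by the Karp--Sipser formula and its extensions \cite{KS,BLS,CEGHR}. Coste and Salez \cite{CS}, confirming a prediction of Bauer and Golinelli \cite{BG}, proved that the limiting spectrum of the Erd\H{o}s--R\'enyi graph of mean degree $c$ gives mass $o(x)$ to $(0,x]$ if $c<e$, and not if $c>e$.

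Here we determine the exponent at the origin for Poisson dilution, with any number of factors, any aspect ratios and connectivities, and any law of the non-zero entries (Theorem \ref{main}). We exclude only entries of constant modulus at critical parameters. The smallest dimensions of the dense theory are replaced by the minimal cuts of a layered random graph. When there are several, each adds a term to $1/\beta$. This term is $1$ for weak disorder and larger for strong disorder. Dilution breaks the tie between the $M+1$ layers of a square product, which leads to the parity effect stated in the abstract (Theorem \ref{parity}). To our knowledge, the exponent for random moduli is new already for $M=1$. All statements concern the integrated density of the limiting measure, with the matrix size sent to infinity first.

The proof reads the cavity equations as a flow. The mass near the origin is measured by the amount by which this flow falls short of the maximal one, and we compute this amount separately at each minimal cut. We borrow the local analysis of the resolvent from \cite{BL,BLS}, random fields on trees from \cite{AB}, and the concavity of the Bethe entropy from \cite{Von}. The tail indices below are of the kind found by Kesten \cite{Kes} and extended to trees in \cite{JO}. Singularities caused by rare chains of weak and strong bonds are familiar in random hopping models \cite{Dys,MDH}.

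Section \ref{s:cuts} defines the cuts and states the main theorem. Section \ref{s:cavity} shows that the cavity messages separate into $k+1$ scales. Section \ref{s:general} computes the ratios of these scales and deduces the theorem. Section \ref{s:examples} works out examples, and section \ref{s:summary} lists open questions. Three derivations are deferred to the appendices.

\section{The origin of the spectrum as a minimal cut problem}\label{s:cuts}

Fix $M\ge1$, positive numbers $\alpha_0=1,\alpha_1,\dots,\alpha_M$ and $c_1,\dots,c_M$, and a real random variable $\xi$ with $\Prob(\xi=0)=0$. No moments are assumed. Let $X_t$ be an $N_{t-1}\times N_t$ matrix, where $N_0=N$ and $N_t/N\to\alpha_t$. All entries are independent. An entry of $X_t$ is a copy of $\xi$ with probability $c_t/N$, and is zero otherwise. The empirical spectral measure of
\[
Y=X_1\cdots X_M(X_1\cdots X_M)^T
\]
converges weakly in probability to a deterministic law $\nu$ (Lemma \ref{l:cavity}). We write $w=\xi^2$ and
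\[
\N(\eps)=\nu((0,\eps]),\qquad \delta(\eps)=\int_{(0,\infty)}\frac{\eps}{\lambda+\eps}\,\nu(d\lambda).
\]
Throughout, $b>0$ and $C<\infty$ denote constants that do not depend on $\eps$.

Introduce $2M$ \emph{types} $\sigma_0,\dots,\sigma_{M-1},\tau_1,\dots,\tau_M$. For $h\in[0,1]^{2M}$, indexed by the types, put
\[
u_t=c_t\alpha_{t-1}h_{\sigma_{t-1}},\qquad v_{t-1}=c_t\alpha_t(1-h_{\tau_t})\quad(1\le t\le M),\qquad u_0=v_M=\infty .
\]
With $f(x)=1-e^{-x}$, define an increasing map $\Phi$ of the cube and a function $R$ by
\begin{gather}
\Phi(h)_{\sigma_t}=f(u_t)e^{-v_t},\qquad \Phi(h)_{\tau_t}=1-e^{-u_t}f(v_t),\label{Phi}\\
R(h)=\sum_{t=0}^M\alpha_tf(u_t)f(v_t)-\sum_{t=1}^M\frac{u_tv_{t-1}}{c_t}.\label{R}
\end{gather}
A \emph{cut} is a fixed point of $\Phi$, that is, a solution of
\begin{equation}\label{cut}
u_t=c_t\alpha_{t-1}f(u_{t-1})e^{-v_{t-1}},\qquad v_{t-1}=c_t\alpha_te^{-u_t}f(v_t)\qquad(1\le t\le M).
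\end{equation}
Its \emph{capacity} is $R(h)$, which by \eqref{cut} equals
\begin{equation}\label{R2}
R=\sum_{t=0}^M\alpha_t\,g(u_t)f(v_t),\qquad g(x)=1-(1+x)e^{-x}.
\end{equation}
A cut is \emph{minimal} if its capacity takes the smallest value $R_{\min}$ among cuts. We denote by $J$ the Jacobian matrix of $\Phi$ at a cut, and by $\rho$ its spectral radius.

\begin{lemma}\label{l:cuts}
The set of cuts is finite, non-empty and contained in $(0,1)^{2M}$. If $\Phi(h)\ge h$ or $\Phi(h)\le h$, then $R(h)\ge R_{\min}$. At a minimal cut, $J$ is irreducible and $0<\rho\le1$.
\end{lemma}

\begin{proof}
Cuts exist by Brouwer's theorem and form a compact set. Induction in \eqref{cut} gives $u_t,v_t>0$, so they lie in the open cube. Near a solution, \eqref{cut} determines $u_1,v_1,u_2,\dots,u_M$ in turn as analytic functions of $v_0$, and leaves one analytic equation for $v_0$. The accumulation points of its solutions therefore form an open and compact subset of $(0,\infty)$, which must be empty.

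Differentiating \eqref{R} gives
\[
\frac{\partial R}{\partial h_{\sigma_{t-1}}}=-c_t\alpha_{t-1}\alpha_t(\Phi(h)-h)_{\tau_t},\qquad
\frac{\partial R}{\partial h_{\tau_t}}=-c_t\alpha_{t-1}\alpha_t(\Phi(h)-h)_{\sigma_{t-1}}.
\]
If $\Phi(h)\ge h$, the same inequality holds along the segment from $h$ to $\Phi(h)$, so $R$ does not increase along it. The iterates of $h$ increase to a cut, whence $R(h)\ge R_{\min}$. The case $\Phi(h)\le h$ is the same.

The matrix $J$ is non-negative, and it has positive entries along the cycle
\begin{equation}\label{cycle}
\sigma_0\to\sigma_1\to\dots\to\sigma_{M-1}\to\tau_M\to\dots\to\tau_1\to\sigma_0 .
\end{equation}
If $\rho>1$, a short move along the positive Perron eigenvector makes $\Phi(h)>h$ and strictly lowers $R$. Such a cut is not minimal.
\end{proof}

Let there be $k$ minimal cuts, with spectral radii $\rho_1,\dots,\rho_k$. Their \emph{tail indices} are
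\begin{equation}\label{a}
a_j=\sup\big\{p\ge0:\ \rho_j^2\,\E[w^{p}]\,\E[w^{-p}]\le1\big\}\in[0,\infty].
\end{equation}
We call the parameters \emph{critical} if some $\rho_j$ equals $1$. They form a null set by Sard's theorem. Indeed, \eqref{cut} expresses the $2M$ mean degrees $c_t\alpha_{t-1}$, $c_t\alpha_t$ as a smooth function of $(u,v)$, whose differential is singular when $1$ is an eigenvalue of $J$.

\begin{theorem}\label{main}
Assume that $|\xi|$ is not almost surely constant, or that the parameters are not critical. Then $\nu(\{0\})=1-R_{\min}$ and
\[
\lim_{\eps\to0}\frac{\log\N(\eps)}{\log\eps}=\beta,\qquad
\beta=\begin{cases}a_1,&k=1,\\[1mm] \Big(\sum_{j=1}^k\max(1,1/a_j)\Big)^{-1},&k\ge2,\end{cases}
\]
with $1/0=\infty$ and $1/\infty=0$. If $k\ge2$ and all $a_j>1$, then $\N(\eps)\sim C\eps^{1/k}$ for some $C\in(0,\infty)$.
\end{theorem}

For entries of constant modulus, all $a_j$ are infinite. At non-critical parameters the theorem then gives the dilute form of the no-gap observation of \cite{DP}: $\N(\eps)/\eps$ diverges if the minimal capacity is attained at least twice, and otherwise $\N$ vanishes to infinite order.

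\section{Cavity method and separation of scales}\label{s:cavity}

\subsection{The cavity equations}

The non-zero entries form a graph with layers $0,\dots,M$. Seen from a node of layer $t$, it converges locally to a random tree $\mathcal T_t$. The root has a Poisson number of \emph{left} neighbours, of mean $c_t\alpha_{t-1}$, and an independent Poisson number of \emph{right} neighbours, of mean $c_{t+1}\alpha_{t+1}$. These carry independent copies of $\mathcal T_{t-1}$ and $\mathcal T_{t+1}$ respectively, and the edges carry independent copies of $w$. There are no left neighbours in layer $0$ and no right neighbours in layer $M$.

The root of each subtree computes two \emph{messages} $\sigma,\tau\in[0,\infty]$. In layer $t$ they have types $\sigma_t$ and $\tau_t$. A left neighbour supplies the \emph{input} $x_i=w_i\sigma^{(i)}$, and a right neighbour supplies $x_i=\tau^{(i)}/w_i$. In layer $0$ there is a single \emph{boundary} left input equal to $1$, and in layer $M$ a single boundary right input equal to $\eps$. The cavity equations are
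\begin{equation}\label{cav}
S=\sum_{\rm left}x_i,\qquad \frac1T=\sum_{\rm right}\frac1{x_i},\qquad \frac1\sigma=\frac1S+\frac1T,\qquad \tau=S+T .
\end{equation}
These are the equations of \cite[section 3]{DP} at spectral parameter $-\eps$; the variables used there are $-\sigma/\eps$ and $-\eps/\tau$. The outputs $\sigma,\tau$ are continuous, increasing and homogeneous of degree one in the inputs. Since $\sigma\le S$ and $\tau\ge T$, induction over the layers shows that every solution has $S<\infty$ and $T>0$.

Each edge carries two messages $\sigma$ and $\tau$, computed from the two trees that it joins. Its \emph{flux} is $w\sigma/(w\sigma+\tau)$. By \eqref{cav}, the left edge $i$ of a node has flux $x_i/(S+T)$, and the fluxes of the right edges add up to $S/(S+T)$. Thus flux is conserved.

We repeatedly use Mecke's formula \cite[chapter 4]{LP}. It says that the expected sum over the Poisson neighbours of the root is their mean number times the expectation for one independently added neighbour. In particular, if $F$ is a function of a tree with a distinguished edge, then
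\begin{equation}\label{mecke}
\alpha_{t-1}\,\E_{t-1}\sum_{\rm right}F=\alpha_t\,\E_t\sum_{\rm left}F,
\end{equation}
where $\E_t$ refers to $\mathcal T_t$. Both sides equal $c_t\alpha_{t-1}\alpha_t$ times the expectation for two independent trees joined by an edge. Applied to the flux, this gives
\begin{equation}\label{kappa}
\kappa:=\E_0\frac1{1+T}=\alpha_t\,\E_t\frac S{S+T}\qquad(0\le t\le M).
\end{equation}

By the \emph{exact solution} we mean the smallest solution of \eqref{cav}, obtained by iterating from $0$. The following lemma is proved in appendix \ref{ap:A}.

\begin{lemma}\label{l:cavity}
The limit $\nu$ exists. There is a random probability measure $\mu$, a function of $\mathcal T_0$ with $\E\mu=\nu$, such that the exact solution satisfies $\sigma_0=\int\frac{\eps}{\lambda+\eps}\mu(d\lambda)$ for all $\eps>0$. In particular $\kappa=\int\frac{\lambda}{\lambda+\eps}\nu(d\lambda)$.
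\end{lemma}

\subsection{The flux through a cut}

Consider \eqref{cav} with values in $\{0,\infty\}$, called \emph{low} and \emph{high}. Take the boundary input high in layer $0$ and low in layer $M$. If the other inputs are independently high with probabilities $h$, then the outputs are high with probabilities $\Phi(h)$. By Kolmogorov's theorem, each cut therefore gives random \emph{marks}, high or low, which obey \eqref{cav} throughout the tree. We attach the marks of all cuts, independently given the tree. The marked branches at the root remain independent copies of the marked trees, so Mecke's formula still applies.

We need some room for error. A \emph{field} is a family of messages, indexed by $\eps$ and given by functions of the marked subtrees, in which each output is within a factor $e^{\pm s}$ of the value prescribed by \eqref{cav}. Here $s=s(\eps)\to0$ is deterministic. We keep the notation $\kappa=\E_0[1/(1+T)]$. The exact solution is a field with $s=0$, and only one other field is used, in appendix \ref{ap:C}.

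Fix a cut. Let $n^+$ be the number of high left inputs of the root, and $n^-$ the number of its low right inputs. Set $n^+=\infty$ in layer $0$ and $n^-=\infty$ in layer $M$. These are independent Poisson variables of means $u_t$ and $v_t$. Split $S=S^{\rm hi}+S^{\rm lo}$ according to the marks of the inputs.

\begin{lemma}\label{l:flux}
For every cut and every field, $R-\kappa=\Delta+O(s)$, where
\begin{equation}\label{Delta}
\Delta=\sum_{t=0}^M\alpha_t\Big(\E_t\Big[\frac{S^{\rm lo}+T}{S+T};\,n^+\ge2,\,n^-\ge1\Big]+\E_t\Big[\frac{S^{\rm lo}}{S+T};\,n^+\ge1,\,n^-=0\Big]\Big).
\end{equation}
\end{lemma}

\begin{proof}
Call an edge \emph{upstream} if both of its messages are high. Let $B$ be the flux through the upstream left edges of the root minus the flux through its upstream right edges. In layer $0$, take the first term to be $1/(1+T)$. By \eqref{mecke} the sum telescopes, and $\kappa=\sum_t\alpha_t\E_tB$.

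A left edge with high input is upstream exactly when $n^+\ge2$ or $n^-=0$. The right edges are all upstream if $n^+\ge1$ and $n^-=0$, and otherwise none is. Hence, with a uniform error $O(s)$,
\begin{equation}\label{B}
B=\frac{S^{\rm hi}}{S+T}\,1\{n^+\ge2,\,n^-\ge1\}-\frac{S^{\rm lo}}{S+T}\,1\{n^+\ge1,\,n^-=0\}.
\end{equation}
Finally, $R=\sum_t\alpha_t\Prob_t(n^+\ge2,\,n^-\ge1)$ by \eqref{R2}.
\end{proof}

Keep in \eqref{Delta} only the nodes of layer $1$ that have $n^-\ge1$, one low left input and two high left inputs. This gives
\begin{equation}\label{three}
\Delta\ge b\,\E\frac{x}{x+x'+x''}.
\end{equation}
Here $x,x',x''$ are independent copies of $w\sigma_0\in(0,\infty)$, the first conditioned to be low and the other two to be high.

\subsection{Scaling limits}

Take a sequence $\eps\to0$ and scales $\theta\in[\eps,1]$. Along a subsequence, for each type, the joint law of the message divided by $\theta$ and of its marks converges, with values in $[0,\infty]$. We call the result a \emph{scaling limit}, and write $y$ for the limiting value. By continuity, these laws are invariant under \eqref{cav}, with boundary inputs $\lim1/\theta\in[1,\infty]$ and $\lim\eps/\theta\in[0,1]$.

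Each step of the cycle \eqref{cycle} is realized, with positive probability, by a root with a single neighbour. Such a root \emph{relays} the message: it preserves all its marks, and it preserves each of the properties $y>0$ and $y<\infty$. So a pattern of marks, alone or combined with one of these properties, has positive probability for all types as soon as it does for one.

\begin{lemma}\label{l:scales}
The minimal cuts can be numbered so that, almost surely, a message that is high for cut $j$ is high for cut $j+1$. Say that a message has \emph{class} $j\in\{0,\dots,k\}$ if it is low for exactly $j$ minimal cuts. Every class has positive probability for every type.

For every field, $\kappa\to R_{\min}$. There are scales $\theta_0=1,\theta_1,\dots,\theta_k=\eps$, with $r_j:=\theta_j/\theta_{j-1}\to0$, such that in every scaling limit at scale $\theta_j$, almost surely:
\begin{itemize}
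\item messages of class less than $j$ are infinite, and those of class greater than $j$ are zero;
\item messages of class $j$ are positive if $j<k$, and finite if $j>0$.
\end{itemize}
Moreover, for the marks of cut $j$ and small $\eps$,
\begin{equation}\label{seed}
\Prob(\sigma_0\text{ low},\ \sigma_0\ge b\theta_j)\ge b,\qquad \Prob(\sigma_0\text{ high},\ \sigma_0\le C\theta_{j-1})\ge b .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: Boolean limits.} Call a scaling limit Boolean if $\eps\ll\theta\ll1$ and $y\in\{0,\infty\}$. The probabilities of $y=\infty$ then form a cut. Repeat the proof of Lemma \ref{l:flux}, calling a message high when it exceeds $\theta$. With probability tending to one, these labels obey the rules for marks at the root, so that \eqref{B} holds. The first ratio in \eqref{B} tends to $1$ on its event, and the second tends to $0$. Since $|B|\le e^s$, we find that $\kappa$ tends to the capacity of this cut.

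Given any scaling limit with $\theta\to0$, multiply $\theta$ by a factor that diverges slowly enough. This gives a Boolean limit, which is infinite exactly where $y=\infty$. If $\theta/\eps\to\infty$, dividing by such a factor gives a Boolean limit that is infinite exactly where $y>0$. In particular, every sequence $\eps\to0$ has a subsequence with a Boolean limit. But $\kappa\le R_{\min}+o(1)$ by Lemma \ref{l:flux}. Therefore $\kappa\to R_{\min}$, and every Boolean limit has the law of a minimal cut.

\emph{Step 2: comparison.} For a minimal cut we now have $\Delta\to0$. So $x/(x'+x'')\to0$ in probability in \eqref{three}. Using relays, we obtain the following alternative for every minimal cut and every scaling limit:
\begin{equation}\label{dich}
\text{all low messages are zero, or all high messages are infinite.}
\end{equation}
Suppose next that two minimal cuts gave positive probability to both patterns (high, low) and (low, high). By relaying, this holds for the type $\sigma_0$. Let $x_1,x_2$ and $x_3,x_4$ be independent copies of $w\sigma_0$, conditioned on the first and on the second pattern respectively. Then $(x_1+x_2)/(x_3+x_4)$ would tend both to $0$ and to $\infty$. Hence the marks are nested. Each class has positive probability, by relaying, because the cuts are distinct and lie in the open cube.

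A Boolean limit has the law of some cut $j$. By \eqref{dich} and the equality of the probabilities, it coincides with the marks of that cut. By step 1, the event $\{y=\infty\}$ when $\theta\to0$, and the event $\{y>0\}$ when $\theta/\eps\to\infty$, are therefore each the event of being high for some minimal cut.

\emph{Step 3: the scales.} At scale $1$ the second alternative in \eqref{dich} fails, since $\sigma_0\le e^s$. So $\{y>0\}$ is exactly class $0$. At scale $\eps$ the first alternative fails, since $\tau_M\ge e^{-s}\eps$. So $\{y<\infty\}$ is exactly class $k$.

For $0<j<k$, let $\theta_j$ be a median of $\sigma_0$ conditioned on class $j$. By what we have just shown, $\eps\ll\theta_j\ll1$. At this scale, class $j$ is neither almost surely zero nor almost surely infinite. Both $\{y=0\}$ and $\{y=\infty\}$ are unions of classes, so class $j$ is almost surely positive and finite. Now \eqref{dich}, for cuts $j$ and $j+1$, settles the other classes. It follows that $r_j\to0$. Finally, \eqref{seed} follows from the choice of medians, from $\sigma_0\le e^s$, and from relaying $\tau_M\ge e^{-s}\eps$.
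\end{proof}

For the exact solution, Lemmas \ref{l:cavity}--\ref{l:scales} give
\begin{equation}\label{key}
\nu(\{0\})=1-R_{\min},\qquad \delta(\eps)=\Delta\ \text{ for each minimal cut},\qquad r_1\cdots r_k=\eps .
\end{equation}
It remains to express $\Delta$, for cut $j$, in terms of $r_j$.

\section{The exact exponent for general $M$}\label{s:general}

We work under the hypothesis of Theorem \ref{main}. Fix a minimal cut $j$, to which the words high and low now refer. By Lemma \ref{l:scales}, the low messages divided by $\theta_j$ are tight as $\eps\to0$. So are the ratios of $\theta_{j-1}$ to the high messages. The same holds for the inputs.

\subsection{Tails of the messages}

Two inequalities follow directly from \eqref{cav}. Suppose that a set of inputs, by being low, forces a low output. Then that output is at most the sum of these inputs. Likewise, if a set of inputs forces a high output, then the reciprocal of the output is at most the sum of their reciprocals. We call these the \emph{forcing bounds}.

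An input is \emph{pivotal} if changing its mark changes the mark of the output. This depends only on the other inputs. Differentiating \eqref{Phi} shows that $J_{il}$ is the mean number of neighbours sending type $l$, times the probability that an added input of this type is pivotal for the output of type $i$.

Let $J(p)$ be obtained from $J$ by multiplying the $\sigma$ columns by $\E w^p$ and the $\tau$ columns by $\E w^{-p}$. The former columns raise the layer by one and the latter lower it by one. Conjugation by a diagonal matrix that is geometric in the layer therefore shows that $J(p)$ has spectral radius
\begin{equation}\label{radius}
\rho_j\sqrt{\E w^p\,\E w^{-p}} .
\end{equation}
If $w$ is not constant, this is strictly increasing in $p\ge0$ as long as it is finite. Under our hypothesis, it is thus less than $1$ for $0<p<a_j$ and greater than $1$ for $p>a_j$.

\begin{lemma}\label{l:mom}
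Let $0<p<a_j$. For every field and every message $y$, as $\eps\to0$,
\[
\E[y^p;\,\text{low}]\le C\theta_j^p,\qquad \E[y^{-p};\,\text{high}]\le C\theta_{j-1}^{-p}.
\]
\end{lemma}

\begin{proof}
Divide all messages by $\theta_j$, and let $m$ be the vector of the moments $\E[y^p;\,\text{low}]$. It is finite for each $\eps$. For the types $\sigma_t$ this follows by forward induction from $\sigma\le e^sS$. For the types $\tau_t$ it follows by backward induction from the forcing bound.

Let $D$ be the number of low inputs from neighbours, and let $x_{(1)}\ge x_{(2)}$ be the two largest, taken as zero if absent. The low boundary input is at most $1$. By the forcing bound, a low output is at most
\[
e^s\big(x_{(1)}1\{x_{(1)}\text{ is pivotal}\}+Dx_{(2)}+1\big).
\]
For any $\eta>0$ and small $\eps$, its $p$th power is therefore at most
\[
(1+\eta)\sum_{\text{low, pivotal}}x_i^p+C_\eta\big(D^px_{(2)}^p+1\big).
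\]
The expectation of the sum is the corresponding entry of $J(p)m$. To handle $x_{(2)}^p$, bound it by the sum of $\min(x_i,x_l)^p$ over pairs of low inputs, and apply Mecke's formula twice. For independent $x,x'$ and every $K$,
\[
\E\min(x,x')^p\le K^p+\Prob(x'>K)\,\E x^p.
\]
By tightness, we can choose $K$ so that, entrywise and for small $\eps$,
\[
m\le(1+\eta)J(p)m+\eta\|m\|_\infty+C'_\eta .
\]
Pair this with the positive left Perron vector of $J(p)$. Since \eqref{radius} is less than $1$, taking $\eta$ small bounds $m$.

For high messages, apply the same argument to the reciprocals. It uses the second forcing bound and the matrix $J(-p)$, which has the same spectral radius.
\end{proof}

\begin{lemma}\label{l:tail}
Let $a_j<p<\infty$. For the exact solution and small $\eps$,
\[
\Prob(\sigma_0\text{ low},\ \sigma_0\ge b\theta_{j-1})\ge b\,r_j^{\,p}.
\]
\end{lemma}

\begin{proof}
Let $Q_i(z)$ be the probability that a message of type $i$ is low and at least $e^z$. Put $\zeta_l=\log w$ for $\sigma$ types and $\zeta_l=-\log w$ for $\tau$ types. By the computation behind \eqref{radius}, we can fix $A<\infty$ and $\eta\in(0,1)$ so that
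\[
\tilde J_{il}=(1-\eta)J_{il}\,\E[e^{p(\zeta_l-\eta)};\,|\zeta_l|\le A]
\]
has spectral radius greater than $1$. We claim that for large $K$, small $\eps$ and $K\theta_j\le e^z\le\theta_{j-1}/K$,
\begin{equation}\label{renew}
Q_i(z)\ge(1-\eta)\sum_lJ_{il}\,\E[Q_l(z+\eta-\zeta_l);\,|\zeta_l|\le A].
\end{equation}
For each neighbour, consider the following event. Its input is low, pivotal and at least $e^{z+\eta}$; all other low inputs are below $K\theta_j$; and the reciprocals of the high inputs add up to at most $(1-e^{-\eta})K/\theta_{j-1}$. These events are disjoint. On each of them the output is low, and the second forcing bound shows that it is at least $e^z$. By tightness, for large $K$ the conditions on the other inputs remove at most a fraction $\eta$ of the probability of being pivotal. Mecke's formula now gives \eqref{renew}.

Write $Q=Q_{\sigma_0}$ and iterate \eqref{renew} $n$ times, keeping the terms that return to the type $\sigma_0$. If $z$ is at distance at least $(A+1)n$ from the ends of the allowed range, we get
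\[
Q(z)\ge\int Q(z-\gamma)\,\Lambda_n(d\gamma).
\]
Here $\Lambda_n$ does not depend on $\eps$, is supported in $[-(A+1)n,An]$, and has mass at most $(J^n)_{\sigma_0\sigma_0}\le\rho_j^n\le1$. Moreover $\int e^{p\gamma}\Lambda_n(d\gamma)=(\tilde J^n)_{\sigma_0\sigma_0}$, which grows exponentially along a subsequence. Hence there are $n$ and an integer $\gamma\ge1$ with $\Lambda_n([\gamma,\infty))\ge e^{-p\gamma}$, since otherwise the integral would be $O(n)$.

Thus $Q(z)\ge e^{-p\gamma}Q(z-\gamma)$ for $\log\theta_j+C\le z\le\log\theta_{j-1}-C$. Iterating gives
\[
Q(\log\theta_{j-1}-C)\ge b\,r_j^{\,p}\,Q(\log\theta_j+C).
\]
The last factor is bounded below. To see this, take a node of layer $1$ with $n^-\ge1$ and a large fixed number of left inputs, all low and at least $b\theta_j$. By \eqref{seed}, this has probability bounded below. Its message $\tau_1$ is low and exceeds any prescribed multiple of $\theta_j$. One relay passes this on to $\sigma_0$, because $\theta_j\to0$.
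\end{proof}

\subsection{Proof of Theorem \ref{main}}

Let $L$ be the sum of the low inputs of a node, and $G$ the sum of the reciprocals of its high inputs, boundary inputs included. They are independent by Poisson thinning. Lemma \ref{l:mom} gives
\begin{equation}\label{LG}
\E(LG)^p\le Cr_j^{\,p}\qquad(0<p<a_j).
\end{equation}
Each integrand in \eqref{Delta} is at most $\min(1,LG)$. So $\delta\le Cr_j^{\,p}$ whenever $p\le1$ and $p<a_j$. In the other direction, \eqref{three} and \eqref{seed} give $\delta\ge br_j$. Together with Lemma \ref{l:tail}, they also give $\delta\ge br_j^{\,p}$ for $p>a_j$. Therefore
\begin{equation}\label{each}
\delta(\eps)=r_j^{\,\min(1,a_j)+o(1)}\qquad(1\le j\le k).
\end{equation}

\paragraph{The exponent for $k\ge2$.} If all $a_j>0$, solve \eqref{each} for $r_j$ and multiply, using \eqref{key}. This gives $\delta(\eps)=\eps^{\beta+o(1)}$. If some $a_j=0$, the same holds with $\beta=0$, because $r_j\ge\eps$. Now, for $0<\eta<1$,
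\[
\N(\eps)\le2\delta(\eps),\qquad \delta(\eps)\le\N(\eps^{1-\eta})+2\eps^\eta\delta(\eps^{1-\eta}).
\]
Since $\beta<1$, the last term is $o(\delta(\eps))$. Letting $\eta\to0$ gives $\N(\eps)=\eps^{\beta+o(1)}$.

\paragraph{The constant.} Suppose that $k\ge2$ and all $a_j>1$. Appendix \ref{ap:B} shows that, after changing the intermediate $\theta_j$ by bounded factors, the scaling limit at each scale $\theta_j$ is unique. The low inputs of cut $j$ divided by $\theta_j$, and its high inputs divided by $\theta_{j-1}$, then converge in law, and they are independent. So the integrands of \eqref{Delta}, divided by $r_j$, converge in law. They are uniformly integrable by \eqref{LG} with $p>1$. Hence $\delta/r_j\to C_j$, and $C_j>0$ because $\delta\ge br_j$. By \eqref{key},
\[
\delta(\eps)\sim(C_1\cdots C_k\,\eps)^{1/k}.
\]
Karamata's Tauberian theorem for Stieltjes transforms \cite[section 1.7]{BGT} states that $\delta(\eps)\sim C\eps^\beta$, with $0<\beta<1$, implies $\N(\eps)\sim C\eps^\beta\sin(\pi\beta)/(\pi\beta)$. This gives the last assertion of the theorem.

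\paragraph{The exponent for $k=1$.} When $\sigma_0$ is low, it tends to zero with $\eps$, so the measure $\mu$ of Lemma \ref{l:cavity} has no atom at $0$. If in addition $\sigma_0\ge b$, then $\mu((0,2\eps/b])\ge b/2$. Lemma \ref{l:tail} thus gives $\N(2\eps/b)\ge b'\eps^p$ for every $p>a_1$. The bound $\N(\eps)\le\eps^{p-o(1)}$, for every $p<a_1$, is proved in appendix \ref{ap:C}. \qed

\section{Exact results in three cases}\label{s:examples}

\subsection{Gaussian entries}

If $\xi$ is a centred Gaussian variable and $0\le p<1/2$, then
\[
\E w^p\,\E w^{-p}=\frac{\Gamma(\frac12+p)\Gamma(\frac12-p)}\pi=\frac1{\cos\pi p}.
\]
So $a_j=\pi^{-1}\arccos\rho_j^2<1/2$, and the two cases of Theorem \ref{main} merge.

\begin{corollary}
For centred Gaussian $\xi$, all $M$ and all parameters, $\N(\eps)=\eps^{\beta+o(1)}$ with
\[
\frac1\beta=\sum_{j=1}^k\frac{\pi}{\arccos\rho_j^2}.
\]
\end{corollary}

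\subsection{Case $M=1$}

Take $\alpha_1=1$ and $c_1=c$. The cuts solve $u=ce^{-v}$, $v=ce^{-u}$, and $\rho^2=uv$. The map $x\mapsto c\exp(-ce^{-x})$ has a single inflection point, where its slope takes the largest value $c/e$. Let $W$ solve $We^W=c$. For $c\le e$, the only cut is $u=v=W$. For $c>e$, this cut has $\rho>1$ and is not minimal. There are at most three cuts, so the minimal ones are a pair $(u,v)$, $(v,u)$ with $u\ne v$. The logarithmic mean of $u$ and $v$ is $1$, and hence $uv<1$.

The Erd\H{o}s--R\'enyi graph of mean degree $c$, with independent edge weights $\xi$, has the same local limit as the bipartite graph. By the truncation argument of appendix \ref{ap:A}, its limiting spectral measure $m_c$ is symmetric and satisfies $m_c((0,x])=\N(x^2)/2$.

\begin{corollary}
For centred Gaussian weights, $m_c((0,x])=x^{\gamma+o(1)}$ as $x\to0$, where
\[
\gamma=\frac2\pi\arccos W^2\quad(c\le e),\qquad \gamma=\frac1\pi\arccos(uv)\quad(c>e).
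\]
For weights $\pm1$, $m_c((0,x])$ decays faster than every power of $x$ if $c<e$. If $c>e$, it is asymptotic to a positive multiple of $x$.
\end{corollary}

The second part sharpens both halves of the theorem of \cite{CS}.

\subsection{Large connectivity and square matrices}

\begin{theorem}\label{parity}
Fix $M$, let $|\xi|=1$, and let $c_1=\dots=c_M=c$. There is $c_0(M)$ such that the following holds for every $c\ge c_0(M)$.
\begin{enumerate}
\item[(a)] Let all $\alpha_t=1$. If $M$ is odd, then $\N(\eps)\sim C\eps^{1/2}$ with $C>0$. If $M$ is even, then $\N(\eps)=O(\eps^p)$ for every $p$.
\item[(b)] For each $k\in\{2,\dots,M+1\}$, there are aspect ratios $\alpha_t\in[1/2,2]$ for which $\N(\eps)\sim C\eps^{1/k}$ with $C>0$.
\end{enumerate}
\end{theorem}

The reason for (a) is that a node can carry flux only if it is joined to both end layers. The central layers lose the most nodes in this way, and there are one or two of them according to the parity of $M$.

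\begin{proof}
All estimates are for $c\to\infty$, uniformly in $\alpha_1,\dots,\alpha_M\in[1/2,2]$.

\emph{A cut at each layer.} For $0\le t\le M$, let $\mathcal B_t$ be the box defined by
\[
h_{\sigma_i}\ge\tfrac12\ \ (i<t),\quad 1-h_{\tau_i}\le c^{-2}\ \ (i\le t),\quad h_{\sigma_i}\le c^{-2}\ \ (i\ge t),\quad h_{\tau_i}\le\tfrac12\ \ (i>t).
\]
In it, $u_i\ge c/4$ for $i\le t$ and $v_i\ge c/4$ for $i\ge t$, while the remaining $u_i,v_i$ are at most $2/c$. So $\Phi$ maps $\mathcal B_t$ into itself. The entries of its Jacobian are at most $2c$. In the rows $\tau_i$ with $i\le t$, and $\sigma_i$ with $i\ge t$, they are at most $2ce^{-c/4}$. Every chain of $M+1$ non-zero entries uses one of these rows. Thus $\Phi^{M+1}$ is a contraction of $\mathcal B_t$. The box contains exactly one cut, which depends continuously on the $\alpha_i$ and has $\rho=o(1)$. By \eqref{R2}, its capacity is $R_t=\alpha_t+o(1)$.

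\emph{Every minimal cut is one of these.} Take minimal cuts along a sequence $c\to\infty$ on which the $\alpha_i$ converge, and the $u_i,v_i$ converge in $[0,\infty]$. Let $t$ be the largest index with $u_0,\dots,u_t\to\infty$. By \eqref{cut}, also $v_t\to\infty$, so the term $t$ of \eqref{R2} is $\alpha_t-o(1)$. But $R_{\min}\le\alpha_t$ by \eqref{kappa}, so all other terms tend to zero. The mirror argument, starting from layer $M$, must select the same $t$. Hence $v_i\to0$ for $i<t$, while $v_i\to\infty$ and $u_i\to0$ for $i>t$. By \eqref{Phi}, the cut eventually lies in $\mathcal B_t$.

\emph{Proof of (b).} Put $d_t=0$ for $t<k$ and $d_t=1/2$ otherwise. For $1\le t\le M$, the function $R_t-R_0-d_t$ is negative when $\alpha_t=1/2$ and positive when $\alpha_t=2$. By the Poincar\'e--Miranda theorem, these functions have a common zero. At that point there are exactly $k$ minimal cuts, and Theorem \ref{main} applies.

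\emph{Proof of (a).} The reflection $u_i\leftrightarrow v_{M-i}$ gives $R_t=R_{M-t}$, which settles $M=1$. Let $M\ge2$, and let $h\in\mathcal B_t$ be a minimal cut. Shift it by one layer, setting
\[
h'_{\sigma_0}=h'_{\tau_1}=1,\qquad h'_{\sigma_i}=h_{\sigma_{i-1}}\ \ (i\ge1),\qquad h'_{\tau_i}=h_{\tau_{i-1}}\ \ (i\ge2).
\]
Then $u_i'\le u_{i-1}$ and $v'_i\ge v_{i-1}$ for $i\ge1$, so $\Phi(h')\le h'$. By Lemma \ref{l:cuts}, \eqref{R} and \eqref{cut},
\[
0\le R(h')-R(h)=\frac{u_M}c-g(u_M)-e^{-c}f(v_0).
\]
Hence $u_M\ge ce^{-c}f(v_0)$.

For $1\le i\le t$, equation \eqref{cut} gives first $v_{i-1}\le ce^{-c/4}$, then $u_i=c-o(1)$, and then $v_{i-1}\sim ce^{-c}f(v_i)$. Therefore $f(v_0)\sim(ce^{-c})^t$. In the same way, $u_M\sim(ce^{-c})^{M-t}$ if $t<M$. We conclude that $M-t\le t+1$, and by reflection $|M-2t|\le1$. So $k=1$ for even $M$ and $k=2$ for odd $M$, and Theorem \ref{main} applies.
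\end{proof}

\section{Summary and future work}\label{s:summary}

The exponent of a dilute product at the origin is determined by its minimal cuts and by the function $p\mapsto\E|\xi|^{2p}\,\E|\xi|^{-2p}$. For $M\ge2$ square factors with entries $\pm1$, it does not approach the Fuss--Catalan value as the connectivity grows, although that value can be restored by adjusting the aspect ratios.

We have not treated entries of constant modulus at critical parameters, where the proof of Lemma \ref{l:mom} fails. Prescribed degree distributions are also left open, since the relays use nodes of small degree. Finally, it would be interesting to count the minimal cuts of a square product at every connectivity. This is a question about the scalar equations \eqref{cut} alone.

\appendix

\section{Derivation of the spectral measure}\label{ap:A}

We prove Lemma \ref{l:cavity}. Iterating \eqref{cav} from $0$ and from $\infty$ gives a smallest and a largest solution, and both satisfy \eqref{kappa}. In that identity, the term of layer $0$ decreases with the messages, while the term of layer $M$ increases. So the two solutions have the same $\sigma_0=T/(1+T)$ almost surely.

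On a finite tree, $\eps(Y+\eps)^{-1}$ is the covariance matrix of the Gaussian vector $\phi_0$ with density proportional to $\exp(-|\phi_0|^2/2-|\phi_M|^2/2\eps)$, where $\phi_t=X_t^T\phi_{t-1}$. Integrating out the branches gives \eqref{cav} exactly, as in \cite{DP}, with $\sigma_0$ the variance at the root.

Now delete all edges that have weight greater than $D$, or that meet a node of degree greater than $D$. The truncated $Y$ has bounded norm, and its moments are averages of local functions. By local convergence, its spectral measure converges in probability to some $\nu_D$. By polynomial approximation, $\int\frac\eps{\lambda+\eps}d\nu_D$ is the limit of $\E\sigma_0$ computed on larger and larger balls of the truncated tree. For fixed $n$, these values of $\sigma_0$ lie between the $n$th lower and upper iterates on $\mathcal T_0$, except on an event whose probability vanishes as $D\to\infty$.

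The truncation changes $Y$ by a matrix of rank at most twice the number of deleted edges. By the rank inequality, $\nu=\lim_D\nu_D$ exists and is the limit for the original matrices. Letting $D\to\infty$ and then $n\to\infty$ gives $\int\frac\eps{\lambda+\eps}d\nu=\E\sigma_0$.

Finally, replace $\eps$ by a variable $z$. Call a rational function \emph{admissible} if it is positive on $(0,\infty)$ and maps the upper half-plane into its closure. Include the constants $0$ and $\infty$. This class contains $1$ and $z$, and it is preserved by \eqref{cav}. An admissible function that is at most $1$ on $(0,\infty)$ has a partial fraction expansion
\begin{equation}\label{pf}
\int_{[0,\infty]}\frac z{\lambda+z}\,\mu(d\lambda),
\end{equation}
with $\mu$ a probability measure. This representation passes to pointwise limits, and so to $\sigma_0$. Uniqueness of the transform gives $\E\mu=\nu$. \qed

\section{Uniqueness of the scaling limits}\label{ap:B}

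Assume that all $a_j>1$, and consider the exact solution. The messages increase with $\eps$, and by homogeneity the messages divided by $\eps$ decrease. This gives convergence at the scales $\theta_0$ and $\theta_k$.

For $0<j<k$, redefine $\theta_j$ as the mean of $\sigma_0$ conditioned on class $j$. By Lemma \ref{l:mom}, this changes it by a bounded factor, and the conditional mean is $1$ in every scaling limit. Take two sequences of values of $\eps$, and a joint scaling limit $(y,y')$ on the same marked tree. Lemma \ref{l:mom}, for cuts $j$ and $j+1$, shows that $\log y$ and $\log y'$ are integrable on class $j$. We prove that $y=y'$.

Split each node of an inner layer into a left and a right half, joined by an edge of weight $1$. Nodes of layer $0$ have only a right half, and nodes of layer $M$ only a left half. A left half receives the entries $w_i\sigma^{(i)}$ and $T$. A right half receives $w_i/\tau^{(i)}$ and $1/S$. The boundary entries vanish in the limit. Then \eqref{cav} takes the same form at every half. If its entries are $q_1,\dots,q_d$, the entry at the other end of edge $i$ is
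\[
\bar q_i=w_i\Big/\sum_{l\ne i}q_l .
\]

Call an edge \emph{active} if $q_i,\bar q_i\in(0,\infty)$. This is determined by the classes, so it is the same for $y$ and $y'$. At a half with an active edge, no entry is infinite, and the active edges are those with a positive entry. So $\pi_i=q_i/\sum_lq_l$ is a probability vector on them. We have
\[
\frac{\pi_i}{1-\pi_i}=\frac{q_i\bar q_i}{w_i},\qquad \frac{q_i}{\bar q_i}=\frac{\pi_i(1-\pi_i)}{w_i}\Big(\sum_lq_l\Big)^2 .
\]
By the first identity, $\pi_i$ is the same at both ends of the edge. Hence
\[
F_i=(\pi_i-\pi_i')\Big(\log\frac{q_i}{\bar q_i}-\log\frac{q_i'}{\bar q_i'}\Big)
\]
changes sign when the ends are exchanged. It is integrable, because the logarithmic ratio of two sums is bounded by the largest logarithmic ratio of their terms. By Mecke's formula, the expected sum of the $F_i$ over the active edges of both halves of the root, weighted by $\alpha_t$ and summed over $t$, is zero. By the second identity, at each half
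\[
\sum_iF_i=\langle\pi-\pi',\nabla\psi(\pi)-\nabla\psi(\pi')\rangle,\qquad \psi(\pi)=\sum_i\big[\pi_i\log\pi_i-(1-\pi_i)\log(1-\pi_i)\big].
\]

With two active edges, this is zero. With three or more, $\psi$ is strictly convex on the open simplex \cite{Von}, as we now check. Its Hessian is $\sum_iz_i^2/\chi(\pi_i)$ on $\sum_iz_i=0$, where $\chi(x)=x(1-x)/(1-2x)$. This is positive for $z\ne0$ if all $\pi_i\le1/2$. If $\pi_1>1/2$, then $\chi(\pi_1)=-\chi(1-\pi_1)$. Since $\chi(x)/x$ increases on $(0,1/2)$, we have $\sum_{i>1}\chi(\pi_i)<\chi(1-\pi_1)$, and positivity follows from the Cauchy--Schwarz inequality.

Thus $\pi=\pi'$ almost surely at every half with at least three active edges. With positive probability, a node of layer $M$ has exactly three neighbours, all sending class $j$. Their three ratios $y'/y$ are independent and equal, so this ratio is a constant. Relays give the same constant for all types, and the normalization makes it $1$. \qed

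\section{Case $k=1$}\label{ap:C}

Let $0<p<a_1$. We show that $\N(\eps)\le\eps^{p-o(1)}$. The idea is to open a true gap by altering the equations at a few nodes.

\paragraph{A field with a margin.} Let $s=1/\log(1/\eps)$. Let $\tilde y$ be the smallest solution of \eqref{cav}, modified by multiplying low outputs by $e^s$ and high outputs by $e^{-s}$. This is a field, with $r_1=\eps$. The marks and messages directed towards the root determine those on all directed edges. At each node, form $L$ and $G$ from all its inputs, and call the node \emph{bad} if $LG>s/10$. By \eqref{LG}, which holds for every field, and H\"older's inequality,
\[
\omega:=\sum_t\E_t[1+\text{degree of the root};\ \text{root is bad}]\le\eps^{p-o(1)}.
\]

For a variable $z$, put $y^*(z)=\tilde y$ on high messages and $y^*(z)=\tilde yz/\eps$ on low ones. Start from $y^*$. Iterate the exact equations \eqref{cav}, with $z$ in place of $\eps$, at the good nodes, while the bad nodes keep sending $y^*$. The iterates $y^{(n)}$ are admissible in the sense of appendix \ref{ap:A}.

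\paragraph{A gap.} We claim that, for $-\eps\le z<0$,
\begin{equation}\label{neg}
-\tilde y\le y^{(n)}(z)\le0\ \text{ on low messages},\qquad y^{(n)}(z)\ge\tilde y\ \text{ on high messages}.
\end{equation}
This holds for $y^*$ and for the boundary inputs. Such bounds are preserved by sums $a+a'$ and parallel sums $(1/a+1/a')^{-1}$ of terms with equal marks. Suppose instead that a low term, of modulus at most $\ell$, meets a high term, of size at least $H$, with $\ell/H\le\gamma<1$. Their sum is at least $H-\ell$. Their parallel sum is non-positive, with modulus at most $(1/\ell-1/H)^{-1}$. In both cases the bound is within a factor $(1+\gamma)/(1-\gamma)$ of the same operation applied to $\ell$ and $H$.

Group the inputs of a good node by their marks. An output then involves at most two nested operations of mixed marks, one in forming $S$ or $T$ and one in combining them. Each has $\gamma\le(1+o(1))s/10$, by the forcing bounds. The total loss is less than the margin $e^s$, and \eqref{neg} follows by induction.

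At a good root in layer $0$, the function $\sigma_0^{(n)}$ is therefore bounded on $[-\eps,0)$. In the low case this is \eqref{neg}. In the high case $T>0$, so it lies in $[0,1]$. Its measure $\mu^{(n)}$ in \eqref{pf} thus gives no mass to $(0,\eps)$. Let $\nu'$ be a subsequential weak limit, on $[0,\infty]$, of $\E[\mu^{(n)};\ \text{root is good}]$. Then $\nu'((0,\eps))=0$.

\paragraph{Comparison with $\nu$.} Fix $z>0$, and let $y$ be the exact solution at $z$. Let $y^+$ be the largest solution in which the bad nodes send $\max(y,y^*)$ and the good nodes obey \eqref{cav}. It dominates both $y$ and $\limsup_ny^{(n)}$, and it has $S<\infty$ and $T>0$. Its flux is conserved at the good nodes. So \eqref{mecke} shows that the two ends of
\[
\E_0\frac1{1+T^+}\le\kappa(z)\le\alpha_M\,\E_M\frac{S^+}{S^++z}
\]
differ by at most $C\omega$. The smallest solution with $\min(y,y^*)$ at the bad nodes gives the reverse comparison. Therefore
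\[
\Big|\int\frac z{\lambda+z}\,d(\nu-\nu')\Big|\le C\omega\qquad\text{for all }z>0 .
\]
Letting $z\to0$ shows that the atoms at the origin also differ by at most $C\omega$.

For an integer $m\ge1$, the product $\prod_{i=1}^m\frac{iz}{\lambda+iz}$ is a linear combination of its factors, with coefficients that depend only on $m$. It is at least $2^{-m}$ for $\lambda\le z$, and at most $m!\,(z/\eps)^m$ for $\lambda\ge\eps$. Integrating it over $\lambda>0$ against $\nu$ and $\nu'$ gives
\[
2^{-m}\N(z)\le C_m\,\omega+m!\,(z/\eps)^m .
\]
With $z=\eps^{1+\eta}$ and $m\ge p/\eta$, we obtain $\N(\eps^{1+\eta})\le\eps^{p-o(1)}$. Since $\eta>0$ is arbitrary, the proof is complete. \qed

\end{document}
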